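\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\Ent}{\textnormal{Ent}}
\newcommand{\diff}{\textnormal{d}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\KP}{K_{\textnormal{P}}}
\newcommand{\KLS}{K_{\textnormal{LS}}}
\newcommand{\KV}{K_{\textnormal{V}}}
\newcommand{\KU}{K_{\textnormal{U}}}
\newcommand{\Kchi}{K_{\chi^{2}}}
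\newcommand{\GP}{\Gamma_{\textnormal{P}}}

\title[Isoperimetry in binary classification]{A short proof of the functional inequalities for binary linear classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Nakakita's Poincar\'{e} and log-Sobolev inequalities for the joint law of a random vector and a binary label.
After conditioning on the label, the proof needs only the Cauchy--Schwarz inequality and one second derivative.
It uses no variational formula for entropy, no defective log-Sobolev inequality, and no two-point log-Sobolev inequality.
The assumptions are unchanged, one coefficient is halved, and the others are the same.
The argument also gives a Poincar\'{e} inequality for linear classification models in which the true bias and signal enter only through the conditional Poincar\'{e} constants.
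\end{abstract}

\maketitle

\section{Introduction}

A linear classifier predicts a label $Y\in\{\pm1\}$ from an input $\bX\in\R^{d}$ by the sign of $\langle\bX,\bw\rangle+b$.
Given independent copies $(\bX_{i},Y_{i})_{i=1}^{n}$ of $(\bX,Y)$ and an $L$-Lipschitz loss $\ell$, one usually selects $(\bw,b)$ by minimizing
\begin{equation*}
    \Risk_{n}(\bw,b):=\frac{1}{n}\sum_{i=1}^{n}\ell\left(\langle\bZ_{i},\bw\rangle+Y_{i}b\right),\qquad \bZ_{i}:=Y_{i}\bX_{i}.
\end{equation*}
The price of using $\Risk_{n}$ in place of $\Risk:=\E[\Risk_{n}]$ is measured by the uniform generalization error
\begin{equation*}
    \Delta_{n}:=\sup_{\|\bw\|\le R_{\bw},\,|b|\le R_{b}}\left(\Risk(\bw,b)-\Risk_{n}(\bw,b)\right).
\end{equation*}
\citet{nakakita2025} shows that $\Delta_{n}$ concentrates around its mean at a dimension-free rate, even for unbounded losses.
The main theorem behind these bounds, Theorem 1 of that paper, is a pair of Poincar\'{e} and log-Sobolev inequalities for a dependent pair $(\bZ,Y)$ on $\R^{d}\times\{\pm1\}$.
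Our purpose is to prove that theorem more simply.

\subsection{Main idea: Two facts about functions of a label}
For $f=f(\bZ,Y)$, conditioning on $Y$ gives the standard identities
\begin{align}
    \Var(f)&=\E[\Var(f|Y)]+\Var(\E[f|Y]),\label{eq:chain:var}\\
    \Ent(f^{2})&=\E[\Ent(f^{2}|Y)]+\Ent(\E[f^{2}|Y]).\label{eq:chain:ent}
\end{align}
The hypotheses of the theorem control the first term on each right-hand side.
Each second term concerns a function of $Y$ alone, and we treat it by one elementary fact.

First, \emph{every function of $Y$ is affine in $Y$}.
Its variance is thus its squared slope times $\Var(Y)$, and this produces the discrete part of the Poincar\'{e} inequality.

Second, \emph{every nonnegative function of $Y$ is at most $\KU$ times its mean}, where $\KU:=1/\min_{y}\Pr(Y=y)$.
We move along the segment from the constant $\E[f]$ to $f$ and differentiate the last term of \eqref{eq:chain:ent} twice.
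This fact bounds the only logarithm that appears, and we obtain
\begin{equation}\label{eq:key}
    \Ent(\E[f^{2}|Y])\le(2+\log\KU)\Var(f).
\end{equation}
The log-Sobolev inequality then follows from the Poincar\'{e} inequality.

\subsection{Contributions}
We prove both inequalities for the whole range of their parameters, endpoints included, without invoking any auxiliary result on entropy.
Table \ref{tab:comparison} lists what the other available arguments import, and Section \ref{sec:discussion} gives the details.
The coefficient $2\KLS$ in the original log-Sobolev inequality improves to $\KLS$.
As a by-product, we obtain a variance bound for $\Delta_{n}$ that covers all bias and signal regimes at once.

\begin{table}[htbp]
    \centering
    \begin{tabular}{p{0.36\linewidth}p{0.56\linewidth}}
        \hline
        Argument & Results imported for the entropy estimate\\
        \hline
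        \citet{nakakita2025} & Lemma 1 of \citet{chen2021}, which rests on the Donsker--Varadhan formula, and Rothaus' lemma\\
        Method of \citet{chafai2010} & The optimal log-Sobolev inequality for asymmetric Bernoulli measures\\
        This note & None\\
        \hline
    \end{tabular}
    \vskip 0.05in
    \caption{Three ways to bound the last term of \eqref{eq:chain:ent}.}
    \label{tab:comparison}
\end{table}

\subsection{Literature review}
The identities \eqref{eq:chain:var} and \eqref{eq:chain:ent} underlie decomposition methods for Markov chains \citep{jerrum2004} and for mixtures \citep{chafai2010,menz2014}.
Bounding a difference of means by a $\chi^{2}$-divergence is also standard for mixtures \citep{bardet2018,schlichting2019,chen2021}.
We keep that step, with the marginal law of $\bZ$ as the reference measure, from \citet{nakakita2025}.

The inequality \eqref{eq:key} is not new as a statement.
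A sharper form follows from the optimal Bernoulli log-Sobolev constant of Higuchi and Yoshida and of \citet{diaconis1996}; see \citet[Section 4.1]{chafai2010}, \citet[Section 3.3]{bardet2018}, and \citet[Section 3]{schlichting2019}.
The device of differentiating an entropy twice along $1+th$ comes from the classical proof of Rothaus' lemma (\citealp{rothaus1985}; see also \citealp[Lemma 5.1.4]{bakry2014}).
Our observation is that this device, applied after conditioning on the label, gives the entire entropy estimate with exactly the constant that the theorem requires.

\subsection{Paper organization}
Section \ref{sec:notation} fixes notation, and Section \ref{sec:functional} states the theorem.
Section \ref{sec:concentration} contains the by-product for classification.
Section \ref{sec:discussion} compares the proofs, and Section \ref{sec:concluding} concludes.
The complete proof of the theorem is Appendix \ref{app:functional}, and that of the by-product is Appendix \ref{app:concentration}.

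\section{Notation and definitions}\label{sec:notation}

For $\xi\ge0$, we write $\Ent(\xi):=\E[\xi\log\xi]-\E[\xi]\log\E[\xi]$ with $0\log0=0$, and we define $\Ent(\xi|Y)$ likewise by conditional expectations.
A random variable that is not square integrable has variance $\infty$, and $\infty\times0=0$.
We set $\chi^{2}(Q\|P):=\int(1-\diff Q/\diff P)^{2}\diff P$ if $Q\ll P$, and $\chi^{2}(Q\|P):=\infty$ otherwise.

Let $\calA_{1}$ consist of the functions $f:\R^{d}\times\{\pm1\}\to\R$ that are locally Lipschitz in the first argument.
Their continuous and discrete carr\'{e}s du champ are
\begin{equation*}
    \Gamma_{\bZ}(f)(\bz,y):=\|\nabla_{\bz}f(\bz,y)\|^{2},\qquad
    \Gamma_{Y}(f)(\bz,y):=\left(\frac{f(\bz,y)-f(\bz,-y)}{2}\right)^{2}.
\end{equation*}
Inside $\E$, $\Var$, and $\Ent$ without subscripts, functions are evaluated at $(\bZ,Y)$.

\section{Fundamental results for functional inequalities}\label{sec:functional}

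\subsection{Settings}
The setting is that of \citet[Section 3.1]{nakakita2025}.
Let $(\bZ,Y)$ take values in $\R^{d}\times\{\pm1\}$, where the law $P_{\bZ}$ of $\bZ$ has a Lebesgue density.
Put $p:=\Pr(Y=+1)$ and $q:=\Pr(Y=-1)$, and let $P_{y}$ be the law of $\bZ$ given $Y=y$.
Let $\KP$ and $\KLS$ be the least constants such that
\begin{equation}\label{eq:conditional}
    \Var_{P_{y}}(\phi)\le\KP\,\E_{P_{y}}[\|\nabla\phi\|^{2}],\qquad
    \Ent_{P_{y}}(\phi^{2})\le2\KLS\,\E_{P_{y}}[\|\nabla\phi\|^{2}]
\end{equation}
for both $y$ and all locally Lipschitz $\phi:\R^{d}\to\R$.
Finally, let
\begin{equation*}
    \Kchi:=\max_{y\in\{\pm1\}}\chi^{2}(P_{\bZ}\|P_{y}),\qquad
    \KV:=4pq=\Var(Y),\qquad
    \KU:=\max\{1/p,1/q\}.
\end{equation*}
The original statement is understood to be vacuous when these constants are infinite.
Accordingly, we take $\KP$, $\Kchi$, and $\KU$ to be finite, and also $\KLS$ wherever it appears.

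\subsection{Functional inequalities}

\begin{theorem}\label{thm:functional}
    Let $c,c^{\ast}\in[1,\infty]$ satisfy $1/c+1/c^{\ast}=1$, and define
    \begin{equation*}
        \GP(f):=\KP(1+c\Kchi)\Gamma_{\bZ}(f)+c^{\ast}\KV\Gamma_{Y}(f).
    \end{equation*}
    Then every $f\in\calA_{1}$ satisfies
    \begin{align}
        \Var(f)&\le\E[\GP(f)],\label{eq:pi}\\
        \Ent(f^{2})&\le2\,\E\left[\left(1+\frac{1}{2}\log\KU\right)\GP(f)+\KLS\Gamma_{\bZ}(f)\right].\label{eq:lsi}
    \end{align}
\end{theorem}

Theorem 1 of \citet{nakakita2025} is this statement with $2\KLS$ in place of $\KLS$ in \eqref{eq:lsi}.
It therefore follows from Theorem \ref{thm:functional}.

\section{Concentration of uniform generalization errors}\label{sec:concentration}

Theorem \ref{thm:functional} can replace the original theorem in each of its applications.
Its proof also gives something further in the classification model of \citet[Section 4]{nakakita2025}.
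Suppose that $\bX$ has an even density, that $\bZ=Y\bX$, and that
\begin{equation*}
    \Pr(Y=y|\bX=\bx)=g\left(y(\langle\bx,\btheta_{1}\rangle+\theta_{0})\right),
\end{equation*}
where $g:\R\to[0,1]$ is non-decreasing and $g(t)+g(-t)=1$.
That paper estimates $\Kchi$ separately in four regimes of $(\btheta_{1},\theta_{0})$.
A different reference measure in the proof of \eqref{eq:pi} removes $\Kchi$ altogether.

\begin{proposition}[all bias and signal regimes]\label{prop:uniform}
    In this model, assume only that $0<p<1$ and $\KP<\infty$.
    Then every $f\in\calA_{1}$ satisfies $\Var(f)\le\E[3\KP\Gamma_{\bZ}(f)+4\Gamma_{Y}(f)]$, and
    \begin{equation*}
        \Var(\Delta_{n})\le\frac{L^{2}(3\KP R_{\bw}^{2}+4R_{b}^{2})}{n}.
    \end{equation*}
\end{proposition}

For example, let $\bX\sim\mathcal{N}(\mathbf{0},\bSigma)$ with $\bSigma$ positive definite, and let $g$ be the logistic or probit link.
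The potential of each $P_{y}$ then has Hessian at least $\bSigma^{-1}$, so the Bakry--\'{E}mery criterion \citep{bakry2014} gives $\KP\le\|\bSigma\|_{\textnormal{op}}$.
The resulting bound involves neither $\btheta_{1}$ nor $\theta_{0}$.
At the level of the variance, this is the unified bound sought in \citet[Section 6.5]{nakakita2025}.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the original proof}
For the Poincar\'{e} inequality, the original proof introduces an independent copy of $Y$ and extracts $\KV\E[\Gamma_{Y}(f)]$ from a double sum over labels.
Writing $f$ as an affine function of $y$ removes both the copy and that computation.

The larger saving is in the log-Sobolev inequality.
The original proof applies a change-of-measure lemma of \citet{chen2021}, itself proved by two uses of the Donsker--Varadhan formula.
It then computes a second $\chi^{2}$-divergence, on $\R^{d}\times\{\pm1\}$, to reach a defective log-Sobolev inequality, and it removes the defect by Rothaus' lemma.
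We replace this whole chain by one calculation, comparable in length to the proof of Rothaus' lemma alone.
The change of measure also costs a second copy of $\E[\Ent(f^{2}|Y)]$, which explains the coefficient $2\KLS$.

\subsection{Comparison with the two-point method}
The mixture literature offers another route.
One determines the optimal Bernoulli log-Sobolev constant, applies it to $\E[f^{2}|Y]^{1/2}$, and bounds the variance of this function by $\Var(f)$.
This gives \eqref{eq:key} with the constant $(\log p-\log q)/(p-q)$, which one then checks to be at most $2+\log\KU$.
That route also yields the coefficient $\KLS$, and its constant is smaller than ours, but it depends on solving the two-point extremal problem.
Our proof avoids this problem at little cost: the indicator of the rarer label shows that no constant below $\log\KU$ is possible in \eqref{eq:key}.

\section{Concluding remarks}\label{sec:concluding}

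Both functional inequalities follow from conditioning and two elementary facts about functions of the label.
The proof of \eqref{eq:key} uses no property of $\bZ$ and applies unchanged to any finite set of labels, which may be useful in multiclass problems.
We have not addressed subgaussian bounds that are uniform in $(\btheta_{1},\theta_{0})$, since \eqref{eq:lsi} retains the term $\log\KU$.

\begin{thebibliography}{99}

\bibitem[Bakry et~al.(2014)]{bakry2014}
Bakry, D., Gentil, I., and Ledoux, M. (2014).
\emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Bardet et~al.(2018)]{bardet2018}
Bardet, J.-B., Gozlan, N., Malrieu, F., and Zitt, P.-A. (2018).
Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence.
\emph{Bernoulli}, 24(1):333--353.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
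\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Chafa\"{\i} and Malrieu(2010)]{chafai2010}
Chafa\"{\i}, D. and Malrieu, F. (2010).
On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities.
\emph{Ann. Inst. Henri Poincar\'{e} Probab. Stat.}, 46(1):72--96.

\bibitem[Chen et~al.(2021)]{chen2021}
Chen, H.-B., Chewi, S., and Niles-Weed, J. (2021).
Dimension-free log-Sobolev inequalities for mixture distributions.
\emph{J. Funct. Anal.}, 281(11):109236.

\bibitem[Diaconis and Saloff-Coste(1996)]{diaconis1996}
Diaconis, P. and Saloff-Coste, L. (1996).
Logarithmic Sobolev inequalities for finite Markov chains.
\emph{Ann. Appl. Probab.}, 6(3):695--750.

\bibitem[Jerrum et~al.(2004)]{jerrum2004}
Jerrum, M., Son, J.-B., Tetali, P., and Vigoda, E. (2004).
Elementary bounds on Poincar\'{e} and log-Sobolev constants for decomposable Markov chains.
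\emph{Ann. Appl. Probab.}, 14(4):1741--1765.

\bibitem[Menz and Schlichting(2014)]{menz2014}
Menz, G. and Schlichting, A. (2014).
Poincar\'{e} and logarithmic Sobolev inequalities by decomposition of the energy landscape.
\emph{Ann. Probab.}, 42(5):1809--1884.

\bibitem[Nakakita(2025)]{nakakita2025}
Nakakita, S. (2025).
Improved generalization bounds for binary linear classification via isoperimetry.
arXiv:2505.16713.

\bibitem[Rothaus(1985)]{rothaus1985}
Rothaus, O.~S. (1985).
Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities.
\emph{J. Funct. Anal.}, 64(2):296--313.

\bibitem[Schlichting(2019)]{schlichting2019}
Schlichting, A. (2019).
Poincar\'{e} and log-Sobolev inequalities for mixtures.
\emph{Entropy}, 21(1):89.

\end{thebibliography}

\appendix

\section{Proof of the result in Section \ref{sec:functional}}\label{app:functional}

\begin{proof}[Proof of Theorem \ref{thm:functional}]
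Since each $P_{y}$ has a density, $\KP>0$.
We may therefore assume $\E[\Gamma_{\bZ}(f)]<\infty$.
By \eqref{eq:conditional},
\begin{equation*}
    W:=\E[\Var(f|Y)]\le\KP\E[\Gamma_{\bZ}(f)],
\end{equation*}
and in particular $f(\cdot,y)\in L^{2}(P_{y})$ for both $y$.

\medskip
(Step 1: Poincar\'{e} inequality)
Write $f(\bz,y)=\alpha(\bz)+y\beta(\bz)$, so that $\Gamma_{Y}(f)=\beta^{2}$.
Set
\begin{equation*}
    r(y):=\int f(\cdot,y)\,\diff P_{y}-\int f(\cdot,y)\,\diff P_{\bZ}
    =\textnormal{Cov}_{P_{y}}\left(f(\cdot,y),\,1-\frac{\diff P_{\bZ}}{\diff P_{y}}\right).
\end{equation*}
By the Cauchy--Schwarz inequality, these integrals exist and $r(y)^{2}\le\Kchi\Var(f|Y=y)$.
By the definition of $r$, we have $\E[f|Y]=r(Y)+\E[\alpha]+Y\E[\beta]$.
Hence
\begin{equation}\label{eq:between}
    \Var(\E[f|Y])\le c\,\Var(r(Y))+c^{\ast}\KV(\E[\beta])^{2}
    \le c\Kchi W+c^{\ast}\KV\E[\Gamma_{Y}(f)].
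\end{equation}
Here we used $\Var(\xi+\zeta)\le c\,\Var(\xi)+c^{\ast}\Var(\zeta)$, which also holds when $c$ or $c^{\ast}$ is infinite, because a variable of variance zero is constant.
Adding $W$ and using \eqref{eq:chain:var} gives \eqref{eq:pi}.

\medskip
(Step 2: log-Sobolev inequality)
By \eqref{eq:chain:ent} and \eqref{eq:conditional},
\begin{equation*}
    \Ent(f^{2})\le2\KLS\E[\Gamma_{\bZ}(f)]+\Ent(\E[f^{2}|Y]).
\end{equation*}
In view of \eqref{eq:pi}, it remains to prove \eqref{eq:key}, that is, $\Ent(\E[f^{2}|Y])\le(2+\log\KU)\Var(f)$.
This inequality is homogeneous, it is trivial if $f=0$ almost surely, and $\Var(|f|)\le\Var(f)$.
So we may assume $f\ge0$ and $\E[f]=1$.
For $t\in[0,1]$, put
\begin{equation*}
    h:=f-1,\qquad u_{t}:=\E[(1+th)^{2}|Y],\qquad F(t):=\Ent(u_{t}).
\end{equation*}
For each of the two values of $Y$, $u_{t}$ is a polynomial in $t$ with $u_{t}\ge(1-t)^{2}$.
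Thus $F$ is continuous on $[0,1]$ and smooth on $[0,1)$, where
\begin{equation*}
    F'(t)=\E\left[u_{t}'\log\frac{u_{t}}{\E[u_{t}]}\right],\qquad
    F''(t)=\E\left[u_{t}''\log\frac{u_{t}}{\E[u_{t}]}+\frac{(u_{t}')^{2}}{u_{t}}\right]-\frac{(\E[u_{t}'])^{2}}{\E[u_{t}]}.
\end{equation*}
As a nonnegative function of $Y$, $u_{t}$ is at most $\KU\E[u_{t}]$.
Moreover, $u_{t}''=2\E[h^{2}|Y]\ge0$, and the Cauchy--Schwarz inequality gives
$(u_{t}')^{2}=4(\E[h(1+th)|Y])^{2}\le4u_{t}\E[h^{2}|Y]$.
Therefore
\begin{equation*}
    F''(t)\le(2\log\KU+4)\,\E[h^{2}]=2(2+\log\KU)\Var(f).
\end{equation*}
Since $u_{0}=1$, we have $F(0)=F'(0)=0$.
Integrating twice yields $F(1)\le(2+\log\KU)\Var(f)$, which is \eqref{eq:key}.
\end{proof}

\section{Proof of the result in Section \ref{sec:concentration}}\label{app:concentration}

\begin{proof}[Proof of Proposition \ref{prop:uniform}]
If $\varphi$ is the even density of $\bX$, then $(\bZ,Y)$ has density $g(\langle\bz,\btheta_{1}\rangle+y\theta_{0})\varphi(\bz)$.
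Suppose that $\theta_{0}\ge0$; otherwise exchange the roles of the two labels.
Since $g$ is non-decreasing, $qP_{-1}\le pP_{+1}$ as measures, and so
\begin{equation*}
    \chi^{2}(P_{-1}\|P_{+1})=\int\frac{\diff P_{-1}}{\diff P_{+1}}\,\diff P_{-1}-1\le\frac{1}{q},\qquad 2qP_{-1}\le P_{\bZ}.
\end{equation*}
Repeat Step 1 of Appendix \ref{app:functional} with $P_{-1}$ in place of $P_{\bZ}$ in the definition of $r$.
Now $r(-1)=0$ and $r(+1)^{2}\le\Var(f|Y=+1)/q$, so $\Var(r(Y))=pq\,r(+1)^{2}\le W$.
With $c=c^{\ast}=2$, the estimate \eqref{eq:between} becomes
\begin{equation*}
    \Var(\E[f|Y])\le2\Var(r(Y))+8pq\left(\int\beta\,\diff P_{-1}\right)^{2}\le2W+4\E[\beta^{2}].
\end{equation*}
Adding $W$ proves the first claim.

For the second, note that $\KP<\infty$ implies $\E[\|\bZ\|^{2}]<\infty$, so $\Risk$ is finite and $\Delta_{n}$ is square integrable.
As a function of one pair $(\bZ_{i},Y_{i})$, the error $\Delta_{n}$ is $(LR_{\bw}/n)$-Lipschitz in $\bZ_{i}$ and changes by at most $2LR_{b}/n$ when $Y_{i}$ changes sign.
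By the first claim, its variance conditional on the other pairs is at most $L^{2}(3\KP R_{\bw}^{2}+4R_{b}^{2})/n^{2}$.
The Efron--Stein inequality \citep[Theorem 3.1]{boucheron2013} states that the variance of a square-integrable function of independent variables is at most the expected sum of these $n$ conditional variances.
This proves the second claim.
\end{proof}

\end{document}
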